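# Limits on error bars for process tomography with an unknown input state

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ancilla-assisted process tomography one may either trust the entangled input state or infer it from the same data as the process. Thinh, Faist, Helsen, Elkouss and Wehner built a confidence region estimator for each option and asked how the two compare. We determine the best error bars available under the second option when the device is in fact a perfect $d$-dimensional memory. The input is pure, every copy passes through the device, and the $n$ outputs may be measured jointly.

For the entanglement fidelity the answer is a staircase as $d\to\infty$. When $d^{2-2/j}\ll n\ll d^{2-2/(j+1)}$, the largest fidelity that can be certified on all well-conditioned inputs with a given limiting distribution of Schmidt coefficients is $\max\{0,1-2\eta_j\}^2$. Here $\eta_j$ is the Christoffel function of that distribution at zero. A vanishing error bar can therefore require $d^{2-o(1)}$ channel uses, whereas a trusted input gives an error bar $O(1/n)$ in every dimension.

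For the diamond distance, at fixed confidence and for inputs within relative error $a\le1/2$ of maximal entanglement, an error bar $\Delta\le1/2$ takes $\Theta(d/\Delta^2+d^2\min\{a,\Delta\}^2/\Delta^4)$ uses.

## I. Introduction

A reported gate fidelity is only as useful as its error bar, and the error bar depends on which parts of the apparatus are trusted. In the ancilla-assisted scheme [1], half of an entangled state is sent through an unknown channel and both halves are measured. Since the reference half is untouched, the data also describe the input. It is then tempting to skip calibrating the input.

Thinh *et al.* [2] treat both choices, building on confidence regions for states [3]. Their *channel-space method* takes the input as known. Their *bipartite-state method* discards this knowledge and is valid whatever the full-rank marginal of the input. They observe a difference between the methods in a two-qubit example and leave their precise relation open. Both methods enlarge a region by a radius that is less than one only when the number $n$ of channel uses exceeds $d^4$. We ask how far any estimator that does not know the input can improve on this.

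The case of trusted inputs is now well understood. Certifying a perfect gate to diamond distance $\Delta$ takes $\Theta(d/\Delta^2)$ incoherent uses [4, 5], certifying its entanglement fidelity has no dimension cost, and full tomography has been studied in detail [6]. Reconstruction with unreliable inputs has also been considered [7], but we know of no lower bound on its extra cost. Classical statistics suggests that the cost may be large, since estimating an average treatment effect becomes much harder when the sampling probabilities are unknown [8].

The closest quantum lower bounds are the nearly quadratic ones for spectral properties of mixed states [9–11]. They do not apply here. The experimenter holds a particular purification, and the relevant information is carried by signs that cannot be seen in its marginals.

**Summary of main results.**

(i) We find the best lower confidence bound on the entanglement fidelity of a perfect channel, with the exact constant, in the limit of large dimension. It improves in steps, at the scales $n=d,\ d^{4/3},\ d^{3/2},\dots$ (Theorem 1).

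(ii) For the diamond distance and the worst-case entanglement fidelity, we find the number of uses needed to certify a perfect channel up to a constant factor. The result holds jointly in the dimension, the error bar and the calibration error, the last two being at most $1/2$ (Theorem 2).

(iii) Both results rest on a trace-norm estimate for a random rank-one perturbation of a bipartite pure state (Proposition 2).

Section II describes the experiment. Section III states the results and the ideas behind them, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

## II. Setup and workflow

Consider a laboratory that wants to certify a $d$-dimensional quantum memory $\Lambda$, with $d\ge2$. Any other target unitary reduces to this case by undoing it on the output.

Let $|\tilde\Phi\rangle=\sum_i|i\rangle|i\rangle$. For a nonzero $d\times d$ matrix $X$, write
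$$|X\rangle=(X\otimes\mathbb 1)|\tilde\Phi\rangle/\|X\|_2 .$$
As in [2], the source emits a state $|S\rangle_{AP}$ with $S$ positive definite. The eigenvalues of $S$ are the Schmidt coefficients, up to a common scale. System $A$ enters the memory and emerges as $B$, which gives
$$\rho_{BP}=(\Lambda\otimes\mathcal I)(|S\rangle\langle S|).$$
The laboratory collects $n$ copies of $\rho$, performs any measurement on them, and reports a bound on one of three figures-of-merit:
$$F_e=\frac1{d^2}\sum_l|\operatorname{tr}K_l|^2,\qquad f_\diamond=\frac12\|\Lambda-\mathcal I\|_\diamond,\qquad f_w=\sqrt{1-F_{\rm worst}} .$$
Here the $K_l$ are Kraus operators, and $F_{\rm worst}$ is the minimum of $\langle\psi|(\Lambda\otimes\mathcal I)(\psi)|\psi\rangle$ over bipartite pure states. The Fuchs–van de Graaf inequality gives $f_\diamond\le f_w$.

With unlimited data, ignorance of $S$ is harmless, because $\rho_P\propto(S^2)^{\mathsf T}$. The polar decomposition shows what goes wrong with finite data. For any invertible $X=US$, the state $|X\rangle$ is the output of the unitary channel $U$ on the input $|S\rangle$. To certify a perfect memory, one must therefore show from copies of $|X\rangle$ that $X$ is nearly positive, up to a phase.

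## III. Main results

### A. Blind confidence bounds

Fix an error probability $\epsilon\in(0,1/2)$. A *blind bound* on $F_e$ is a measurement of $\rho^{\otimes n}$ with output $\hat F\in[0,1]$ such that
$$\Pr[\hat F\le F_e(\Lambda)]\ge1-\epsilon\qquad\text{for all }\Lambda\text{ and all }S>0. \tag{1}$$
A blind bound $\hat f$ on $f\in\{f_\diamond,f_w\}$ is defined in the same way, with the event $f(\Lambda)\le\hat f$. The worst value of a figure-of-merit over a region produced by the bipartite-state method is a blind bound.

For comparison, here is what a known input allows. For $S=\mathbb 1$ this is the test of [5].

**Proposition 1.** *Suppose $S$ is known, and let $\kappa=\operatorname{tr}S^2/(d\,\lambda_{\min}(S)^2)$. There are bounds, valid for this $S$ and all channels, which on the identity channel always report*
$$1-\hat F\le\frac{\kappa\ln(1/\epsilon)}n,\qquad \hat f_w^{\,2}\le\frac{\kappa d\ln(1/\epsilon)}n .$$

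### B. Entanglement fidelity

A *profile* is a probability measure $\mu$ with compact support in $(0,\infty)$. Let $\alpha$ and $\beta$ be the smallest and largest points of its support. A sequence of inputs $S_d$ *has profile $\mu$* if its eigenvalue distributions converge weakly to $\mu$ and its extreme eigenvalues converge to $\alpha$ and $\beta$. Along such a sequence, $\kappa$ stays bounded.

For $x_0\le0$, the Christoffel function of $\mu$ is
$$\eta_j(\mu,x_0)=\min\Big\{\int p^2\,d\mu:\ p\in\mathbb R[x],\ \deg p\le j,\ p(x_0)=1\Big\}.$$
Put
$$\mathcal F_j(\mu)=\max\{0,\,1-2\eta_j(\mu,0)\}^2 .$$

**Theorem 1.** *Fix an integer $j\ge1$, let $n=n(d)$ with $d\to\infty$, and let the true channel be the identity.*

*(a) If $n/d^{2-2/j}\to\infty$, there are blind bounds such that, for every profile $\mu$, every sequence of inputs with that profile and every $t>0$,*
$$\Pr[\hat F\ge\mathcal F_j(\mu)-t]\to1 .$$

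*(b) If $n/d^{2-2/(j+1)}\to0$, then for any blind bounds, any profile $\mu$ and any $t>0$, there is a sequence of inputs with profile $\mu$ such that*
$$\limsup_{d\to\infty}\ \Pr[\hat F\ge\mathcal F_j(\mu)+t]\le\epsilon .$$

*(c) Suppose (1) is required only for unitary channels, and only for $S$ with spectrum in a fixed open interval containing $[\alpha,\beta]$. Then (b) still holds, with $\eta_j(\mu,-\alpha)$ in place of $\eta_j(\mu,0)$.*

Between two consecutive thresholds, further data leave the limiting error bar unchanged. The two Christoffel values in (c) vanish for the same profiles, so a promise that the input is well conditioned does not remove the obstruction.

The reason for the staircase is as follows. Every pair $(\Lambda,S)$ defines a distribution of *signed* Schmidt coefficients, whose negative mass controls the infidelity. At the scale $d^{2-2/j}$, the first $2j$ moments of this distribution become measurable. No further information about it becomes available before the next scale. The largest negative mass compatible with $2j$ given moments is the answer to a classical problem of Chebyshev and Markov [12], and it equals $\eta_j(\mu,0)$.

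The even moments are the power sums of the marginal, for which the scale $d^{2-2/j}$ is known [13]. Moment matching is a standard route to lower bounds [14, 9–11], as are quantum second-moment estimates [15]. The additional work here is to handle arbitrary measurements on both halves of the state without losing anything in the exponent. We replace the copies by a coherent state and hide the signal in a little Gaussian miscalibration. We then exchange the eigenvalues one at a time.

### C. Worst-case figures-of-merit

For $0\le a\le1/2$, let
$$\mathcal S_a=\{S=S^\dagger:\ \|S-\mathbb 1\|\le a\}$$
be the inputs within relative error $a$ of maximal entanglement. Let $n^*(d,a,\Delta)$ be the least $n$ for which some blind bound reports $\hat f\le\Delta$ with probability at least $1-\epsilon$ whenever $\Lambda=\mathcal I$ and $S\in\mathcal S_a$.

**Theorem 2.** *Let $f$ be $f_\diamond$ or $f_w$. For all $d\ge2$, $0\le a\le1/2$ and $0<\Delta\le1/2$,*
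$$n^*(d,a,\Delta)=\Theta\!\left(\frac d{\Delta^2}+\frac{d^2\min\{a,\Delta\}^2}{\Delta^4}\right),$$
*with constants depending only on $\epsilon$. The lower bound holds even if validity is required only for unitary channels and $S\in\mathcal S_a$.*

There are three regimes.

| Calibration error | Order of $n^*$ |
|---|---|
| $a\le\Delta/\sqrt d$ | $d/\Delta^2$ |
| $\Delta/\sqrt d\le a\le\Delta$ | $a^2d^2/\Delta^4$ |
| $a\ge\Delta$ | $d^2/\Delta^2$ |

To recover the cost of a known input, the source must be calibrated about $\sqrt d$ times more finely than the desired error bar. In the middle regime the error bar shrinks only as $n^{-1/4}$. The hard instance is a phase error on one unknown vector, masked by a random miscalibration.

### D. Relation between the two methods

The two methods of [2] differ in whether they use the input state. Proposition 1 and Theorems 1 and 2 measure what that knowledge is worth to an optimal estimator. It can save a factor of order $d$ for the worst-case figures-of-merit, and a factor $d^{2-\gamma}$, for any fixed $\gamma>0$, for the entanglement fidelity. No change of prior, enlargement or measurement in the bipartite-state method can close these gaps.

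This compares the information available to the two methods. We do not claim that the channel-space estimator itself attains Proposition 1, or that its histogram is better on every dataset.

## IV. Application: Examples

### A. Finitely many Schmidt coefficients

Suppose $\mu$ has exactly $r\ge2$ atoms. By Lemma 1 below, $\mathcal F_{r-1}(\mu)<1=\mathcal F_r(\mu)$. The error bar can therefore be made to vanish when $n\gg d^{2-2/r}$, and it cannot when $n\ll d^{2-2/r}$.

For instance, take the one-qubit input of [2], whose marginal has determinant $0.23$, and tensor it with a large maximally entangled state. The profile has two atoms, and $\eta_1(\mu,0)=1/2-\sqrt{0.23}$. For $1\ll n\ll d$, the best fidelity that can be certified on all inputs with this profile is $0.92$.

### B. A spread of Schmidt coefficients

Gaussian miscalibration produces a semicircle profile. On $[1/2,3/2]$, its orthonormal polynomials take the absolute values $1,4,15,56,209,\dots$ at zero. Equation (2) below then gives these plateaus.

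| Channel uses | $\eta_j(\mu,0)$ | Best certified fidelity |
|---|---|---|
| $1\ll n\ll d$ | $1/17$ | $0.7785$ |
| $d\ll n\ll d^{4/3}$ | $1/242$ | $0.9835$ |
| $d^{4/3}\ll n\ll d^{3/2}$ | $1/3378$ | $0.9988$ |
| $d^{3/2}\ll n\ll d^{8/5}$ | $1/47059$ | $0.9999$ |

No plateau equals one, so a vanishing error bar requires $d^{2-o(1)}$ uses.

Among all profiles in $[1-a,1+a]$, with $0<a<1$, the largest value of $\eta_j(\mu,0)$ is $T_j(1/a)^{-2}$, where $T_j$ is the Chebyshev polynomial. The choice $p(x)=T_j((1-x)/a)/T_j(1/a)$ gives the upper bound. For equality, let $\ell_i$ be the Lagrange polynomials at the $j+1$ extremal points of this $p$ in the interval. Their signs at zero alternate, so $\sum_i|\ell_i(0)|=T_j(1/a)$. Give the points weights proportional to $|\ell_i(0)|$. Every admissible polynomial $q$ then satisfies $1=q(0)\le T_j(1/a)\int|q|\,d\mu$, and Cauchy–Schwarz finishes the argument.

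For $a$ close enough to one, this value exceeds $1/2$. Hence, for each $\gamma>0$, there is a profile on which $d^{2-\gamma}$ uses of a perfect memory cannot guarantee *any* positive constant as a certified fidelity.

## V. Conclusions

The output of an ancilla-assisted experiment determines its input, but relying on this fact can multiply the cost of certification by a factor exponential in the number of qubits. For a perfect memory and a fixed error bar, the $d^4$ requirement of the bipartite-state method can be reduced to order $d^2$ on the inputs considered here. The exponent two cannot be lowered in general.

Three questions remain. Our upper bounds use collective measurements, and single-copy measurements may cost more. Our lower bounds assume that every copy passes through the channel, so they do not cover separate calibration runs. Finally, we have not determined the optimal constants for a noisy true channel.

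## Appendix A: Notations and preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. We put $\operatorname{Re}K=(K+K^\dagger)/2$ and $\Phi=|\mathbb 1\rangle\langle\mathbb 1|$. For Kraus operators $K_0,K_1,\dots$, set $V=\sum_lK_l\otimes|l\rangle$ and $V_0=\mathbb 1\otimes|0\rangle$.

Fix an orthonormal basis of Hermitian matrices. It identifies $d\times d$ matrices with $\mathbb C^{d^2}$, and Hermitian ones with $\mathbb R^{d^2}$. Let $W$ be the Hermitian matrix with independent $N(0,1/d)$ coordinates, and let $G$ have independent standard complex Gaussian entries. There is a universal $C_0\ge1$ with $\mathbb E\|W\|\le C_0$ and $\mathbb E\|G\|\le C_0\sqrt d$ [16].

By Chebyshev's inequality, a Poisson or binomial variable of mean $M$ is at most $M/2$ with probability at most $4/M$.

The first lemma is Gauss–Radau quadrature [12].

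**Lemma 1.** *Let $\mu$ be a profile and $x_0\le0$. Some minimizer $p$ in the definition of $\eta_j(\mu,x_0)$ satisfies $p\ge1$ on $(-\infty,x_0]$. If $\mu$ has at most $j$ support points, then $\eta_j(\mu,x_0)=0$. Otherwise*
$$\eta_j(\mu,x_0)^{-1}=\sum_{i=0}^j\pi_i(x_0)^2, \tag{2}$$
*where the $\pi_i$ are the orthonormal polynomials of $\mu$. In that case some probability measure has the same first $2j$ moments as $\mu$, has mass $\eta_j(\mu,x_0)$ at $x_0$, and has its remaining mass in $[\alpha,\beta]$.*

*Proof.* In the first case take $p(x)=\prod_i(x_i-x)/(x_i-x_0)$, with the product over the support points.

Otherwise use the same formula, where $x_1,\dots,x_j$ are the zeros of the degree-$j$ orthogonal polynomial of $(x-x_0)\,d\mu$. These zeros are simple and lie in $[\alpha,\beta]$. A polynomial $q$ of degree at most $2j$ differs from its interpolant at $x_0,\dots,x_j$ by $(x-x_0)p$ times a polynomial of degree less than $j$. This difference integrates to zero, so $\int q\,d\mu=\sum_iw_iq(x_i)$ for fixed weights $w_i$.

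Taking squares of Lagrange polynomials shows that $w_i>0$ and $w_0=\int p^2d\mu$. Taking the square of any admissible polynomial shows that $w_0$ is the minimum. The required measure is $\sum_iw_i\delta_{x_i}$. Equation (2) is Cauchy–Schwarz in the basis $\pi_i$. ∎

The second lemma is a standard perturbation bound for polar factors (compare [17]).

**Lemma 2.** *If $S>0$ and $T\ge t\mathbb 1$ with $t>0$, then*
$$f_w(\Lambda)\le\|V-V_0\|\le\frac4t\,\|VS-V_0T\|.$$

*Proof.* For a pure input $\psi$, the square root of the output fidelity is at least $\operatorname{Re}\langle\psi|K_0|\psi\rangle=1-\|(V-V_0)\psi\|^2/2$. This gives the first inequality.

Let $E=VS-V_0T$. We may assume $\|E\|\le t/2$, and then $S\ge t\mathbb 1/2$. We have
$$T(K_0-\mathbb 1)+(K_0-\mathbb 1)S=V_0^\dagger E-E^\dagger V .$$
Hence $K_0-\mathbb 1=\int_0^\infty e^{-yT}(V_0^\dagger E-E^\dagger V)e^{-yS}dy$, which has norm at most $2\|E\|/t$. Also $(\mathbb 1-V_0V_0^\dagger)V=(\mathbb 1-V_0V_0^\dagger)ES^{-1}$ has norm at most $2\|E\|/t$. Since $V-V_0=V_0(K_0-\mathbb 1)+(\mathbb 1-V_0V_0^\dagger)V$, the claim follows. ∎

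*Proof of Proposition 1.* Test each output against $|S\rangle$. With $\sigma_A=S^2/\operatorname{tr}S^2$, a test passes with probability $q=\sum_l|\operatorname{tr}K_l\sigma_A|^2$. Choose the Kraus operators so that $\operatorname{tr}K_0\sigma_A=\sqrt q$, and let $H=\mathbb 1-\operatorname{Re}K_0\ge0$. Then
$$\operatorname{tr}H\le\kappa d(1-\sqrt q),\qquad 1-F_e\le2\operatorname{tr}H/d,\qquad f_w^2\le2\|H\|\le2\operatorname{tr}H .$$
Report the stated bounds if all tests pass, and trivial bounds otherwise. If $q^n\ge\epsilon$, then $1-\sqrt q\le\ln(1/\epsilon)/(2n)$ and the stated bounds are true. Otherwise they are reported with probability less than $\epsilon$. ∎

## Appendix B: Indistinguishable outputs

### 1. From copies to coherent states

On the bosonic Fock space over $\mathbb C^{d^2}$, let $e(z)=\bigoplus_kz^{\otimes k}/\sqrt{k!}$. Given an intensity $\lambda>0$, let $c(X)$ be the density operator of the normalized vector $e(\sqrt\lambda X)$.

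Counting particles in $c(X)$ leaves a Poisson number of copies of $|X\rangle$, with mean $\lambda\|X\|_2^2$. Any measurement on $|X\rangle^{\otimes n}$ can therefore be simulated from $c(X)$. If $\lambda\|X\|_2^2\ge2n$, the total variation error is at most
$$4/(\lambda\|X\|_2^2). \tag{3}$$

For a noise strength $s>0$, define
$$\omega(X)=\mathbb E_W\,c(X+sW),\qquad v=\lambda s^2/d .$$

### 2. A random rank-one perturbation

**Proposition 2.** *Suppose $v\le1$. Fix a matrix $X$ and a complex number $\theta$ with $|\theta|=1$. Let $u$ be a uniform unit vector in a fixed subspace of dimension at least $m$. There are operators $B_k$ such that, for all real $x$,*
$$\mathbb E_u\,\omega(X+x\theta\,uu^\dagger)=\omega(X)+\sum_{k\ge1}x^kB_k,\qquad \|B_k\|_1\le\Big(\frac3s\sqrt{\frac dm}\Big)^kv^{\lceil k/2\rceil/2}.$$
*The series converges absolutely in trace norm.*

*Proof.* Changing $X$ conjugates all the states by one displacement operator, so take $X=0$.

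*Step 1: thermal form.* We use standard facts about Gaussian states [18]. The state $\omega(Y)$ is Gaussian with mean $\sqrt\lambda Y$. Its modes are independent, and each has uncorrelated quadratures of variances $1/4+v$ and $1/4$.

Let $g=\sqrt{1+4v}$, and apply the squeezing unitary that scales these quadratures by $g^{-1/2}$ and $g^{1/2}$. The result is a displaced thermal state $\tau_z$ with occupation $N=(g-1)/2$ per mode. Note that $N(N+1)=v$.

Let $w\in\mathbb R^{d^2}$ be the unit vector representing $uu^\dagger$. For $Y=x\theta uu^\dagger$ the displacement is $z=x\zeta_0w$, where
$$\zeta_0=\sqrt\lambda\,(g^{-1/2}\operatorname{Re}\theta+ig^{1/2}\operatorname{Im}\theta),\qquad |\zeta_0|\le5^{1/4}\sqrt\lambda\le\tfrac32\sqrt\lambda .$$

*Step 2: a factorization.* Put $r=\sqrt{N/(N+1)}$, and use the bilinear dot product. The kernel of $\tau_z$ is
$$\langle e(\bar y)|\tau_z|e(y')\rangle=(N+1)^{-d^2}\exp\Big(r^2\,y\cdot y'+\frac{z\cdot y+\bar z\cdot y'-z\cdot\bar z}{N+1}\Big).$$
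For arbitrary $z,z'\in\mathbb C^{d^2}$, let $R(z,z')$ be the operator with kernel
$$(N+1)^{-d^2/2}\exp\Big(r\,y\cdot y'+\frac{z\cdot y+z'\cdot y'/r-z\cdot z'}{N+1}\Big).$$
Since $\tau_0^{1/2}e(y')=(N+1)^{-d^2/2}e(ry')$, we have $\tau_z=R(z,\bar z)\,\tau_0^{1/2}$.

Hilbert–Schmidt inner products are integrals of kernels against the standard complex Gaussian measure in $y$ and $y'$. For one mode, the inner product of the functions $e^{ryy'+b_iy+c_iy'}$, $i=1,2$, equals
$$\frac1{1-r^2}\exp\frac{\bar b_1b_2+\bar c_1c_2+r(b_2c_2+\bar b_1\bar c_1)}{1-r^2}.$$
Using $1-r^2=1/(N+1)$, we obtain
$$\operatorname{tr}\big[R(z_1,z_1')^\dagger R(z_2,z_2')\big]=\exp\Big(\frac{\bar z_1\cdot z_2}{N+1}+\frac{\bar z_1'\cdot z_2'}N\Big). \tag{4}$$
In particular, $R$ is an entire function with values in the Hilbert–Schmidt operators.

*Step 3: averaging.* Expand $R(\zeta w,\zeta'w)=\sum_{p,q}\zeta^p\zeta'^qR_{pq}(w)$, and write $k=p+q$. Comparing coefficients in (4) gives
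$$\operatorname{tr}\big[R_{pq}(w_1)^\dagger R_{pq}(w_2)\big]=\frac{(w_1\cdot w_2)^k}{p!\,q!\,(N+1)^pN^q}.$$
In particular the expansion converges absolutely, uniformly in $w$. Thus $\mathbb E_u\tau_{\zeta w}=\sum_{p,q}\zeta^p\bar\zeta^qA_{pq}$, where $A_{pq}=\mathbb E_u[R_{pq}(w)]\,\tau_0^{1/2}$.

For independent copies $u_1,u_2$ of $u$, the number $w_1\cdot w_2=|\langle u_1,u_2\rangle|^2$ has $k$th moment at most $\binom{m+k-1}k^{-1}\le k!/m^k$. Since $\|\tau_0^{1/2}\|_2=1$, Cauchy–Schwarz gives
$$\|A_{pq}\|_1^2\le\binom kp\frac1{m^k(N+1)^pN^q}.$$

When $p\ge q$ we have $(N+1)^pN^q\ge v^q$. When $p<q$ we use $A_{pq}=A_{qp}^\dagger$, which holds because $\tau_z$ is Hermitian. In both cases
$$\|A_{pq}\|_1\le\binom kp^{1/2}m^{-k/2}\,v^{-\lfloor k/2\rfloor/2}.$$
Up to a fixed unitary conjugation, $B_k=\sum_{p+q=k}\zeta_0^p\bar\zeta_0^qA_{pq}$. Therefore $\|B_k\|_1\le3^k(\lambda/m)^{k/2}v^{-\lfloor k/2\rfloor/2}$. Substituting $\lambda=vd/s^2$ finishes the proof. ∎

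### 3. Exchanging eigenvalues

Fix $1\le m<d$ and a real number $x_*$. For a probability measure $\mu$ on the real line, define
$$Y_\mu=x_*\mathbb 1+\sum_{i=1}^{d-m}(x_i-x_*)\,u_iu_i^\dagger .$$
Here the $u_i$ are columns of a Haar unitary, and the $x_i$ are drawn independently from $\mu$. The $m$ unused columns keep each $u_i$ random even when the other $d-m-1$ are known.

**Proposition 3.** *Let $\mu$ and $\nu$ have the same first $2j$ moments, and let both be supported in an interval of length $D$ containing $x_*$. Put $\Gamma=(3D/s)\sqrt{d/m}$. If $\Gamma\ge1$ and $\Gamma^2\sqrt v\le1/2$, then*
$$\|\mathbb E\,\omega(Y_\mu)-\mathbb E\,\omega(Y_\nu)\|_1\le8d\,(\Gamma^2\sqrt v)^{j+1}.$$

*Proof.* As in Lindeberg's replacement argument, change the law of one $x_i$ at a time. At step $i$, condition on $x_l$ and $u_l$ for all $l\le d-m$ with $l\ne i$. Then $u_i$ is uniform in a subspace of dimension $m+1$.

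Apply Proposition 2 with $\theta=1$ and $x=x_i-x_*$. The terms with $k\le2j$ have the same expectation under both laws. The step therefore changes the state by at most
$$2\sum_{k>2j}\Gamma^kv^{\lceil k/2\rceil/2}\le4\sum_{l>j}(\Gamma^2\sqrt v)^l\le8(\Gamma^2\sqrt v)^{j+1}.$$
There are fewer than $d$ steps. ∎

## Appendix C: The entanglement fidelity

### 1. Proof of Theorem 1(a)

*Signed Schmidt coefficients.* Take any pair $(\Lambda,S)$, and scale $S$ so that $\operatorname{tr}S^2=d$. By a unitary change of Kraus operators, arrange that
$$\operatorname{tr}(K_0S)\ge0,\qquad\operatorname{tr}(K_lS)=0\quad(l\ge1). \tag{5}$$
Let $S$ have eigenvalues $s_i$ and orthonormal eigenvectors $e_i$. Put $c_i=\operatorname{Re}\langle e_i|K_0|e_i\rangle\in[-1,1]$, and define
$$\nu=\frac1d\sum_i\Big(\frac{1+c_i}2\,\delta_{s_i}+\frac{1-c_i}2\,\delta_{-s_i}\Big).$$
Then
$$\sqrt{F_e}\ge\frac{\operatorname{Re}\operatorname{tr}K_0}d=1-2\,\nu\big((-\infty,0)\big). \tag{6}$$

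The moments of $\nu$ are $M_{2k}=\operatorname{tr}S^{2k}/d\ge1$ and $M_{2k-1}=\operatorname{Re}\operatorname{tr}(K_0S^{2k-1})/d$. In particular $M_1\ge0$. Writing $\sigma=\rho_P=(S^2)^{\mathsf T}/d$ and using (5), we find
$$M_{2k}=d^{k-1}\operatorname{tr}\sigma^k,\qquad M_1M_{2k-1}=d^{k-1}\operatorname{Re}\operatorname{tr}\big[\Phi(\mathbb 1\otimes\sigma^{k-1})\rho\big]. \tag{7}$$

*Estimating the moments.* Let $1\le k\le j$, and let $C_k$ cyclically permute the $P$ systems of $k$ copies. The quantities in (7) are the expectations of
$$O=d^{k-1}\operatorname{Re}(Q\,C_k),\qquad Q\in\{\mathbb 1,\Phi\},$$
where $Q$ acts on the first copy. Divide the copies into $2j$ equal groups, one for each observable. On each group, measure the average of $O$ over all ordered $k$-tuples of distinct copies. This is a quantum U-statistic [19].

To bound its variance, consider the partial expectation of $O$ over all but $r\ge1$ of its copies. Tracing one site of a cyclic permutation against a matrix $Z$ shortens the cycle and places $Z$ on a neighbouring site. Here each such $Z$ is either $\sigma$ or $\operatorname{tr}_B(\rho\Phi)$. For unit vectors $x,y$, Cauchy–Schwarz gives
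$$|\langle x|\operatorname{tr}_B(\rho\Phi)|y\rangle|\le\|(\mathbb 1\otimes\langle x|)\rho^{1/2}\|_2\,\|\rho^{1/2}\Phi(\mathbb 1\otimes|y\rangle)\|_2\le\sqrt{\|\sigma\|/d}\le\|\sigma\|.$$
Since $\|\sigma\|\le(d^{1-j}M_{2j})^{1/j}$, the partial expectation has norm at most
$$d^{k-1}\|\sigma\|^{k-r}\le M_{2j}\,d^{r(1-1/j)+k/j-1}\le M_{2j}\,d^{r(1-1/j)}.$$

Disjoint tuples have zero covariance. Two tuples sharing $r$ copies contribute at most the square of this bound, and they form a fraction $O_j(n^{-r})$ of all pairs. With $h=d^{2-2/j}/n\to0$, each variance is therefore $O_j(hM_{2j}^2)$.

*The bound.* Call a pair $(\Lambda',S')$ *compatible* with the data if all $2j$ estimates lie within $h^{1/4}M'_{2j}$ of its own values of (7). By Chebyshev's inequality, the true pair is compatible with probability $1-O_j(\sqrt h)$, uniformly over all pairs.

Let $\hat F$ be the infimum of $F_e(\Lambda')$ over compatible pairs. Set $\hat F=0$ if there is none, and also for the finitely many $d$ at which the groups are too small or the failure bound exceeds $\epsilon$. This is a blind bound.

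Now let $\Lambda=\mathcal I$, with inputs of profile $\mu$. Rescaling $\mu$ does not change $\eta_j(\mu,0)$, so assume its second moment is one. Then the true moments $M_k$ converge to those of $\mu$.

Suppose the true pair is compatible. The estimate of $M_{2j}$ is then bounded, so $(1-h^{1/4})M'_{2j}=O(1)$ for every compatible pair. Its values of (7) therefore differ from the true ones by $O(h^{1/4})$. Since $M_1'\ge0$ and $\int x\,d\mu>0$, its first $2j$ moments converge to those of $\mu$, uniformly over compatible pairs. With $p$ from Lemma 1 at $x_0=0$, equation (6) gives
$$\sqrt{F_e(\Lambda')}\ge1-2\int p^2d\nu'=1-2\eta_j(\mu,0)-o(1).\qquad∎$$

### 2. Proof of Theorem 1(b) and (c)

If $\mu$ has at most $j$ support points, the threshold exceeds one and there is nothing to prove. Otherwise, fix $b>0$ and put $w=\min\{\eta_j(\mu,-b),1/2\}$. Take the measure from Lemma 1 at $x_0=-b$, and mix it with $\mu$ if necessary. This gives a measure $\nu$ with the same first $2j$ moments as $\mu$, with mass $w$ at $-b$ and the rest in $[\alpha,\beta]$.

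Let $h=n/d^{2-2/(j+1)}\to0$ and $L=h^{-1/8}\to\infty$. Choose
$$s=1/L,\qquad m=\lceil d/L\rceil,\qquad\lambda=L^2n/d,\qquad x_*=\alpha,\qquad D=\beta+b .$$
Then $v=n/d^2$ and $3DL\le\Gamma\le3DL^{3/2}$. Proposition 3 applies for large $d$, and its bound is
$$8d(\Gamma^2\sqrt v)^{j+1}=8(\Gamma^2\sqrt h)^{j+1}\le8(9D^2h^{1/8})^{j+1}\to0 .$$

Put $X_\mu=Y_\mu+sW$ and $X_\nu=Y_\nu+sW$. With probability tending to one, $\|sW\|\le\sqrt s$. On this event the noise moves each eigenvalue by at most $\sqrt s$. All eigenvalues then keep their signs and stay bounded away from zero. The mean particle number is thus $\Omega(L^2n)$, and the error (3) tends to zero. It follows that the averaged distributions of $\hat F$ on $|X_\mu\rangle^{\otimes n}$ and on $|X_\nu\rangle^{\otimes n}$ differ by $o(1)$ in total variation.

The state $|X_\nu\rangle$ is the output of the unitary channel $\operatorname{sgn}X_\nu$ on the input $S=(X_\nu^2)^{1/2}$. The fraction of negative eigenvalues converges in probability to $w$, so the entanglement fidelity converges in probability to $(1-2w)^2$. By validity, for any fixed $F>(1-2w)^2$,
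$$\Pr[\hat F\ge F]\le\epsilon+o(1). \tag{8}$$

Hence (8) also holds on average for $X_\mu$. On the event above this matrix is positive, so $|X_\mu\rangle$ is the output of the identity channel on the input $X_\mu$. With probability tending to one, its eigenvalue distribution is within $o(1)$ of $\mu$ in the Lévy metric, and its spectrum is within $\sqrt s$ of $[\alpha,\beta]$. For each large $d$, choose such a realization for which (8) holds. This gives a sequence with profile $\mu$.

For (b), equation (2) shows that $\eta_j(\mu,-b)$ is continuous in $b$. Choose $b$ so small that $(1-2w)^2<\mathcal F_j(\mu)+t$.

For (c), choose $b=\alpha$. Validity was then used only for unitary channels and for inputs with spectrum within $o(1)$ of $[\alpha,\beta]$. ∎

## Appendix D: The worst-case figures-of-merit

Since $f_\diamond\le f_w$, it suffices to prove the lower bound of Theorem 2 for $f_\diamond$ and the upper bound for $f_w$.

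### 1. Lower bound

Let $U_0=\mathbb 1+(e^{i\phi}-1)uu^\dagger$, where $|e^{i\phi}-1|=3\Delta$. An equal superposition of $u$ and an orthogonal vector shows that $f_\diamond(U_0)\ge3\Delta/2$.

First take $S=\mathbb 1$. Then $|\langle\mathbb 1|U_0\rangle|^2\ge1-9\Delta^2/d$. The $n$-copy outputs of the two channels have trace distance at most $3\Delta\sqrt{n/d}$, and this must be at least $1-2\epsilon$. This gives the familiar bound $n=\Omega(d/\Delta^2)$.

For the second term, let $a>0$ and let $u$ be uniform in $\mathbb C^d$. Put
$$\delta=\frac{1-2\epsilon}5,\qquad a'=\min\{a,\Delta/5\},\qquad s=\frac{\delta a'}{C_0},\qquad\lambda=\frac{8n}{\delta d}.$$
Except with probability $\delta$, we have $\|sW\|\le a'$. On this event the following hold.

- The matrix $X_0=\mathbb 1+sW$ belongs to $\mathcal S_a$.
- The matrix $X_1=U_0+sW$ has singular values within $a'$ of one. In its polar decomposition $X_1=US$, we thus have $S\in\mathcal S_a$ and $\|U-U_0\|\le2a'$. Hence $f_\diamond(U)\ge3\Delta/2-2a'>\Delta$.
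- Both matrices satisfy $\|X_i\|_2^2\ge d/2$, so the error (3) is at most $\delta$.

The simulated event $\hat f\le\Delta$ therefore has probability at least $1-\epsilon-2\delta$ on $\omega(\mathbb 1)$, and at most $\epsilon+2\delta$ on $\mathbb E_u\omega(U_0)$. Consequently
$$\|\mathbb E_u\omega(U_0)-\omega(\mathbb 1)\|_1\ge2\delta .$$

Let $y=9\Delta v^{1/4}/s$. If $y\le\delta$, then $v\le1$, and Proposition 2 with $m=d$ bounds this norm by $\sum_{k\ge1}y^k<2\delta$. Hence $y>\delta$. Since $v=8ns^2/(\delta d^2)$, we conclude that
$$n>\frac{\delta^5}{8\cdot9^4}\,\frac{d^2s^2}{\Delta^4}=\Omega\Big(\frac{d^2\min\{a,\Delta\}^2}{\Delta^4}\Big).\qquad∎$$

### 2. Upper bound for $a\le\Delta/200$

In this subsection and the next, we construct a test and report $\hat f=\Delta$ if it accepts, and $\hat f=1$ otherwise. We scale inputs so that $\operatorname{tr}S^2=d$.

Choose Kraus operators as in (5), and let $Z=VS-M_1V_0$. Measure $\{\Phi,\mathbb 1-\Phi\}$ on each copy. The second outcome leaves $P$ in the subnormalized state $\xi=(Z^\dagger Z)^{\mathsf T}/d$. In particular, $1-M_1^2=\operatorname{tr}\xi\le\|Z\|^2$.

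If $\|Z\|\le\Delta/5$, then $M_1\ge4/5$, and Lemma 2 gives $f_w\le\Delta$. Therefore $f_w>\Delta$ implies $\|\xi\|>\Delta^2/(25d)$. On the other hand, for the identity channel and an input from $\mathcal S_a$, we have $\|Z\|\le2a/(1-a)\le4a$. In that case $\|\xi\|\le16a^2/d$.

Apply weak Schur sampling to the $P$ systems that gave the second outcome, and let $\ell$ be the length of the first row. For copies of a state, this length is distributed as that of the longest weakly increasing subsequence of a word whose letters are drawn independently from the spectrum [20]. Here the word has $n$ positions, each carrying letter $i$ with probability equal to the $i$th eigenvalue of $\xi$, and otherwise left blank. Accept if
$$\ell<k:=\lceil n\Delta^2/(50d)\rceil .$$

If $f_w>\Delta$, then $\ell$ is at least the count of the most likely letter. This count is binomial with mean greater than $n\Delta^2/(25d)$. The test therefore accepts with probability at most $100d/(n\Delta^2)$.

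In the identity case, a union bound gives
$$\Pr[\ell\ge k]\le\binom nk\binom{d+k-1}k\|\xi\|^k\le\Big[e^2\Big(\frac{40000\,a^2d^2}{n\Delta^4}+\frac{800\,a^2}{\Delta^2}\Big)\Big]^k .$$
Take $n\ge C(d/\Delta^2+a^2d^2/\Delta^4)$, with $C$ large in terms of $\epsilon$. The square bracket is then at most $1/2$, and both error probabilities are at most $\epsilon$. ∎

### 3. Upper bound for $a>\Delta/200$

It suffices to use $O(d^2/\Delta^2)$ copies. We test purity and then estimate the output vector. As in [21], the random direction of the estimation error gives control in operator norm.

Put $r=\Delta/48$ and $n_1=\lceil Cd^2/\Delta^2\rceil$, with $C$ large in terms of $\epsilon$. Run $\lceil4n_1\epsilon^{-1}\ln(1/\epsilon)\rceil$ swap tests on fresh pairs of copies. On $n_1$ further copies, perform the covariant pure-state measurement [22], and write its outcome as a matrix $\hat Y$ with $\|\hat Y\|_2^2=d$. Reject if these copies are found outside the symmetric subspace. Accept if all swap tests pass and
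$$\|\hat Y-e^{i\chi}T\|\le r\quad\text{for some real }\chi\text{ and some }T\ge\mathbb 1/4 .$$

Let $1-\gamma$ be the largest eigenvalue of $\rho$. Each swap test fails with probability at least $\gamma/2$. If $\gamma>\epsilon/(2n_1)$, the test therefore accepts with probability at most $\epsilon$.

Suppose instead that $\gamma\le\epsilon/(2n_1)$. Choose Kraus operators for which the matrices $K_lS$ are mutually orthogonal, with $Y=K_0S$ representing the top eigenvector of $\rho$. Then
$$\|VS-V_0Y\|\le\sqrt{\gamma d}\le r/2 .$$
Replacing the $n_1$ copies of $\rho$ by copies of $|Y\rangle$ changes probabilities by at most $\epsilon/2$.

On these pure copies, the outcome has density proportional to $|\langle\hat Y|Y\rangle|^{2n_1}$. Thus
$$\hat Y=cY+\sqrt{td}\;Y_\perp,\qquad|c|^2=\frac{1-t}{1-\gamma},$$
where $t\sim\operatorname{Beta}(d^2-1,n_1+1)$ and $Y_\perp$ is an independent uniform unit vector orthogonal to $Y$. In particular $\mathbb Et\le d^2/n_1$.

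Let $G'$ be the projection of $G$ orthogonal to $Y$. Its length and direction are independent, and Jensen's inequality gives $\mathbb E\|G'\|\le\mathbb E\|G\|$. Hence
$$\mathbb E\|Y_\perp\|=\mathbb E\|G'\|/\mathbb E\|G'\|_2=O(d^{-1/2}).$$
By Markov's inequality, except with probability $\epsilon/2$,
$$\|\hat Y-cY\|\le r,\qquad0.9\le|c|\le1.1. \tag{9}$$

For the identity channel and an input from $\mathcal S_a$, we have $\gamma=0$ and $Y=S\ge\mathbb 1/3$. Then (9) implies acceptance.

For any channel, acceptance together with (9) gives $\|cVS-e^{i\chi}V_0T\|\le3r$. Absorb the phases into $V$, and $|c|$ into $S$. Lemma 2 then yields $f_w\le48r=\Delta$. A channel with $f_w>\Delta$ is therefore accepted with probability at most $\epsilon$. This completes the proof of Theorem 2. ∎
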